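# Minimax rate of robust regression for twice-censored data when only $k$ subjects share the censoring distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel M-estimators for twice-censored data divide the score by an estimate of the probability of being uncensored. We ask what can be done when this probability cannot be estimated. The data are $n$ independent groups of fixed size $k$. The members of a group share a covariate value in $[0,1]^d$ and a pair of censoring distributions, which varies freely between groups. We assume that the conditional lifetime density is supported on a known interval, bounded away from zero, Lipschitz in time and $s$-Hölder in the covariate. The censoring distributions have bounded densities and satisfy the usual support condition uniformly, and the design density is bounded above and below. For $k=1$ the regression function is not identifiable. For $k\ge2$ its minimax rate in the uniform norm is exactly

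$$\left(\frac{\log n}{n}\right)^{1/(2+d/s+1/\kappa)},\qquad \kappa=2^{k-1}-1,$$

and an explicit estimator attains this rate almost surely. Without covariates, the rates for $k=2,3,4,\dots$ are $n^{-1/3},n^{-3/7},n^{-7/15},\dots$, so no fixed group size allows root-$n$ estimation.

**Key Words:** Incidental parameters, M-estimator, Minimax rate, Robust regression, Twice-censoring.

**Mathematical Subject Classification:** 62G08, 62G20, 62N02.

## 1. Introduction

M-estimation, which goes back to Huber (1964), describes the centre of a distribution as the zero of an expected score. For a lifetime $T$ and a covariate $\mathbf X$, the robust regression function $m(\mathbf x)$ is the solution in $\theta$ of

$$\Psi(\mathbf x,\theta):=\mathbb E[\psi(T-\theta)\mid \mathbf X=\mathbf x]=0, \tag{1}$$

where $\psi$ is monotone (see Härdle (1984)). Conditional means, conditional quantiles and Huber's functional are all of this form.

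In the twice-censoring model of Patilea and Rolin (2006), one observes $Y=\max(\min(T,R),L)$ and knows which of the three independent variables $T,R,L$ was recorded. Regression estimators for this model were studied by Messaci (2010) and by Kebabi and Messaci (2012). Djelladj, Benseradj and Guessoum (2026) extended to it the M-estimator of Lemdani and Ould-Saïd (2017). They use the synthetic score

$$\frac{\mathbf 1\{L<T<R\}}{S^R(Y)F^L(Y)}\,\psi(Y-\theta), \tag{2}$$

where $F^L$ is the distribution function (df) of $L$ and $S^R$ the survival function of $R$. Their uniform almost sure bound has the same order as for complete data.

These results assume that the whole sample shares one pair $(F^L,S^R)$, so that the denominator of (2) can be estimated. Volgushev and Dette (2013) let the pair depend on $\mathbf X$. Their rates require this dependence to be smooth, and the pair is then estimated from a growing number of neighbours.

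This suggests a question: **how many subjects must share the censoring distributions?** Suppose that subjects come in groups of size $k$, such as the trees of one plot or the units on one test bench, and that every group has its own censoring distributions.

For right-censoring, such heterogeneity creates no identification problem, because a mixture of censoring distributions is again a censoring distribution. The same is true of the double-censoring of Turnbull (1974), where mixing preserves the constraint $L\le R$. Twice-censoring is different, because mixing destroys the independence of $L$ and $R$.

We determine the minimax rate for every fixed $k$, under the boundedness, positivity and smoothness assumptions of Section 3. With one subject per group, $m$ is not identifiable. With $k\ge2$, the unknown censoring costs exactly as much as one additional covariate of smoothness $2^{k-1}-1$. The upper bound uses a synthetic response that involves all $k$ subjects and no censoring weights. The lower bound shows that no function of $k$ observations has a better trade-off between bias and variance. We know of no earlier estimator or lower bound for this problem.

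The setting is an incidental parameter problem in the sense of Neyman and Scott (1948) and Kiefer and Wolfowitz (1956). Moment equations free of incidental parameters are studied in general by Bonhomme (2012), and Chamberlain (2010) gives panel models that are identified but have zero information. Our starting identity is a form of the inversion formula of Patilea and Rolin (2006). Obtaining lower bounds from the distance between convex hulls is due to Le Cam (1973); for its duality with estimation, see Donoho and Liu (1991) and Polyanskiy and Wu (2019). The exponents $1/3,3/7,7/15,\dots$ also arise, from a similar sequence of scales, in batched bandits (Perchet et al. (2016)). The new ingredients here are the recursion (6) and Lemma A4.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 explains the bandwidths, and Section 5 concludes. All proofs are in the Appendix.

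## 2. Model and estimator

After an affine change of time, the support of $T$ is $[0,1]$. Let $F(t|\mathbf x)$, $S(t|\mathbf x)$ and $f(t|\mathbf x)$ be its conditional df, survival function and density, and let $\mu=S/f$ be the reciprocal of the hazard rate.

Let $(\mathbf X_i,F_i^L,F_i^R)$, $1\le i\le n$, be independent and identically distributed (iid). Here $\mathbf X_i\in[0,1]^d$, and $F_i^L,F_i^R$ are unobserved random dfs that may depend on $\mathbf X_i$ and on each other in any way. Given these triples, the variables

$$T_{ij}\sim F(\cdot|\mathbf X_i),\qquad L_{ij}\sim F_i^L,\qquad R_{ij}\sim F_i^R,\qquad 0\le j\le k-1,$$

are all independent. We observe $\mathbf X_i$ and the pairs $(Y_{ij},\delta_{ij})$, where

$$Y=\max(\min(T,R),L),\qquad \delta=\begin{cases}0&\text{if } L<T\le R,\\ 1&\text{if } L<R<T,\\ 2&\text{if } \min(T,R)\le L.\end{cases}$$

Consider one group and drop the index $i$. Write $\mathbb E_*$ for expectation given $(\mathbf X,F^L,F^R)$. Under this conditional law, let $\pi=1-SS^R$ be the df of $\min(T,R)$, let $H=F^L\pi$ be the df of $Y$, and put $u=F^L(1-\pi)$. On $[0,1]$, the subdensities $p_0,p_1,p_2$ of $Y$ on the events $\{\delta=0\},\{\delta=1\},\{\delta=2\}$ satisfy

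$$\mu p_0=u,\qquad p_0+p_1=F^L\pi',\qquad p_2=(F^L)'\pi. \tag{3}$$

Hence $u'=up_2/H-(p_0+p_1)$. Multiplying by a power of $H$ removes the denominator. The functions $U_j=H^ju$ satisfy $U_j(1)=0$ and

$$U_j'=(jH'+p_2)\,U_{j-1}-H^j(p_0+p_1),\qquad j\ge1. \tag{4}$$

We turn (4) into a synthetic response, using one more subject at each step. Let $k\ge2$ and $0<\epsilon<1$, and define time bandwidths

$$\eta_j=\epsilon^{2^{k-2-j}}\quad(0\le j\le k-2),\qquad \eta_{k-1}=\infty .$$

Put $N_j=\mathbf 1\{\max(Y_0,\dots,Y_{j-1})\le Y_j\}$. For $t\in[0,1]$ and a candidate $\nu$ for the function $\mu(\cdot|\mathbf X)$, set

$$\widehat U_0(t;\nu)=\eta_0^{-1}\mathbf 1\{t<Y_0\le t+\eta_0,\ \delta_0=0\}\,\nu(Y_0), \tag{5}$$

and, for $1\le j\le k-1$,

$$\begin{aligned}\widehat U_j(t;\nu)={}&\mathbf 1\{t<Y_j\le\min(t+\eta_j,1)\}\bigg[\frac{\mathbf 1\{\delta_j=0\}N_j\,\nu(Y_j)}{\eta_j}\\&+\Big(1-\frac{Y_j-t}{\eta_j}\Big)\Big(\mathbf 1\{\delta_j\ne2\}N_j-\big(j+\mathbf 1\{\delta_j=2\}\big)\widehat U_{j-1}(Y_j;\nu)\Big)\bigg].\end{aligned} \tag{6}$$

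The censoring distributions do not appear in (5) or (6).

We next smooth in the covariate. With $\kappa=2^{k-1}-1$, let

$$\rho_n=\left(\frac{\log n}{n}\right)^{1/(2+d/s+1/\kappa)},\qquad \epsilon=\rho_n^{1/\kappa},\qquad h=\frac1{\lceil\rho_n^{-1/s}\rceil},\qquad \Delta=\frac1{\lceil\rho_n^{-1}\rceil}. \tag{7}$$

Partition $[0,1]^d$ into cubes of side $h$, and fix a cube $Q$ with lower corner $\mathbf x_Q$. For $\mathbf x\in Q$, let $\mathbf Z(\mathbf x)$ be the vector of monomials of degree less than $s$ in $(\mathbf x-\mathbf x_Q)/h$. Set $\mathbf Z=0$ outside $Q$, and $\mathbf Z_i=\mathbf Z(\mathbf X_i)$. Take two disjoint sets $\mathcal S_1,\mathcal S_2$ of $n'=\lfloor n/2\rfloor$ groups.

Partition $[0,1]$ into bins of length $\Delta$. For $t$ in the bin $J$, define

$$\widehat{\mathbf A}(t)=\frac1{n'h^d\Delta}\sum_{i\in\mathcal S_1}\mathbf Z_i\mathbf Z_i^\top N_{i,k-1}\mathbf 1\{Y_{i,k-1}\in J,\ \delta_{i,k-1}=0\}.$$

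Let the vector function $\widehat{\mathbf v}$ solve

$$\widehat{\mathbf v}(t)=\frac1{n'h^d}\sum_{i\in\mathcal S_2}\mathbf Z_i\,\widehat U_{i,k-1}\big(t;\ \mathbf Z_i^\top\widehat{\mathbf A}^{-1}\widehat{\mathbf v}\big),\qquad 0\le t\le1, \tag{8}$$

with a generalized inverse where needed. For $\mathbf x\in Q$ and $0\le t<1$, put

$$\widehat\mu(t|\mathbf x)=\mathbf Z(\mathbf x)^\top\widehat{\mathbf A}(t)^{-1}\widehat{\mathbf v}(t),\qquad \widehat F(t|\mathbf x)=1-\exp\left(-\int_0^t\frac{dy}{\max(\widehat\mu(y|\mathbf x),1/n)}\right),$$

and set $\widehat F(1|\mathbf x)=1$. The M-estimator is

$$\widehat m(\mathbf x)=\inf\Big\{\theta\in[0,1]:\int\psi(t-\theta)\,\widehat F(dt|\mathbf x)\le0\Big\},\qquad \inf\emptyset=1.$$

**Remark 2.1.** Equation (8) is triangular. Group $i$ contributes only for $t<Y_{i,k-1}$, and its contribution involves $\widehat{\mathbf v}$ only at times larger than $Y_{i,k-1}$. The solution is therefore unique, and is found in one pass through the groups in decreasing order of $Y_{i,k-1}$.

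## 3. Assumptions and main results

Fix $k$, $d$, $s>0$ and $B\ge4$. Let $\|\cdot\|_s$ be the usual Hölder norm on $[0,1]^d$, built from the derivatives of order at most $\lceil s\rceil-1$. The letters $c,C$ denote positive constants that depend only on $k,d,s,B$ and $\psi$.

**D** The density of $\mathbf X$ lies between $1/B$ and $B$ on $[0,1]^d$.

**C** Almost surely, $F^L$ and $F^R$ are $B$-Lipschitz on $[0,1]$, and each of $F^L(0)$, $F^R(0)$ and $S^R(1)$ is at least $1/B$.

**P** The density $f(\cdot|\mathbf x)$ is supported on $[0,1]$, where it is $B$-Lipschitz and at least $1/B$. Moreover $\sup_t\|f(t|\cdot)\|_s\le B$.

**M** The function $\psi$ is nondecreasing, negative on $(-\infty,0)$ and positive on $(0,\infty)$.

Let $\mathcal P$ be the class of models that satisfy **D**, **C** and **P**.

**Discussion on assumptions.** The positivity part of **C** is a uniform version of the support condition (13) of Djelladj et al. (2026). Nothing is assumed about how the censoring varies with the covariate. Assumption **P** makes the support of $T$ the same for all $\mathbf x$, so the target is the functional (1) and no additive error structure is imposed. Assumption **M** covers the identity, Huber's score, the score $t/\sqrt{1+t^2}$ and the quantile scores.

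The first result gives the bias and second moment of the synthetic response.

**Proposition 3.1.** *Let $k\ge2$. Under **C** and **P**, for all $0<\epsilon<1$ and $t\in[0,1]$, with $\mu=\mu(\cdot|\mathbf X)$,*

$$\big|\mathbb E_*\widehat U_{k-1}(t;\mu)-U_{k-1}(t)\big|\le C\epsilon^{\kappa},\qquad \mathbb E_*\widehat U_{k-1}(t;\mu)^2\le C/\epsilon .$$

**Theorem 3.1.** *Let $k\ge2$ and $d\ge1$, and suppose that **M** holds. For every model in $\mathcal P$, with probability at least $1-Cn^{-2}$,*

$$\sup_{\mathbf x}|\widehat m(\mathbf x)-m(\mathbf x)|+\sup_{\mathbf x,t}|\widehat F(t|\mathbf x)-F(t|\mathbf x)|\le C\rho_n .$$

*In particular, the left side is $O(\rho_n)$ almost surely.*

**Theorem 3.2.** *Let $d\ge1$, and suppose that **M** holds.*

*(i) If $k\ge2$, then for $n$ large enough every estimator $\widetilde m$ satisfies*

$$\sup_{\mathcal P}\ \mathbb P\Big(\sup_{\mathbf x}|\widetilde m(\mathbf x)-m(\mathbf x)|\ge c\rho_n\Big)\ge\frac14 .$$

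*This remains true on the subclass where $\mathbf X$ is uniform and $(F^L,F^R)$ is a nonrandom measurable function of $\mathbf X$.*

*(ii) If $k=1$, there are two models in $\mathcal P$ with the same law of the observations and with different constant regression functions.*

**Remark 3.1.** The subclass in (i) is the conditional independence model of Volgushev and Dette (2013), with $k$ replicates at each design point and no smoothness of the censoring in $\mathbf x$. For every fixed $k$, the rate $\rho_n$ is polynomially slower than the complete-data rate $(\log n/n)^{s/(2s+d)}$ of Stone (1982).

### 3.1. The location problem

Suppose that there is no covariate, which we write as $d=0$. Then $m$ is the M-functional of a single df $F$. We use the same estimator with $\mathbf Z=1$ and $h^d=1$, and take $\rho_n=n^{-\kappa/(2\kappa+1)}$ in (7).

**Theorem 3.3.** *Let $k\ge2$ and $d=0$, and suppose that **M** holds. Uniformly over the models that satisfy **C** and **P**,*

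$$|\widehat m-m|+\sup_t|\widehat F(t)-F(t)|=O_{\mathbb P}\left(n^{-\frac{2^{k-1}-1}{2^k-1}}\right).$$

*Conversely, for $n$ large enough, every estimator $\widetilde m$ satisfies $\mathbb P(|\widetilde m-m|\ge c\rho_n)\ge1/4$ under one of these models.*

## 4. The choice of the bandwidths

Suppose that $\widehat U_{j-1}$ has bias of order $b$ and second moment of order $V$. It enters (6) only when $Y_j$ falls in an interval of length $\eta_j$. So $\widehat U_j$ has bias of order $\eta_jb$ and second moment of order $\eta_j^{-1}+\eta_jV$. The choice $\eta_j=V^{-1/2}$ replaces $V$ by $\sqrt V$ and also reduces the bias. This is why $\eta_j=\sqrt{\eta_{j-1}}$ for $1\le j\le k-2$.

The values in (7) then balance the three errors

$$\epsilon^\kappa,\qquad h^s,\qquad \sqrt{\frac{\log n}{nh^d\epsilon}} .$$

Table 1 lists the resulting exponents.

**Table 1: Exponent of the minimax rate.**

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | complete data |
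|---|---|---|---|---|---|
| $d=0$ | 1/3 | 3/7 | 7/15 | 15/31 | 1/2 |
| $d=1,\ s=2$ | 2/7 | 6/17 | 14/37 | 30/77 | 2/5 |
| $d=2,\ s=2$ | 1/4 | 3/10 | 7/22 | 15/46 | 1/3 |

## 5. Conclusion

Under the assumptions of Section 3, two subjects per group are enough to estimate a robust regression function from twice-censored data without censoring weights. No fixed group size recovers the complete-data rate, although the loss in the exponent decreases geometrically in $k$.

The results are asymptotic, their constants depend on $k$, and the estimator uses the value of $s$. Growing group sizes, smoother censoring densities and finite-sample performance are not treated here.

## Appendix. Proofs

Write $\rho=\rho_n$ and take $n$ large. By (3), **C** and **P**, the functions $H,u,p_0$ are $C$-Lipschitz on $[0,1]$, and

$$H\ge c,\quad p_0\ge c,\quad p_0+p_1+p_2\le C,\quad c(1-t)\le\mu(t|\mathbf x)\le C(1-t),\quad\|\mu(t|\cdot)\|_s\le C. \tag{A1}$$

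For $0\le\theta<\theta'\le1$, the difference $\Psi(\mathbf x,\theta)-\Psi(\mathbf x,\theta')$ is within a factor $B$ of

$$\int_0^1\{\psi(t-\theta)-\psi(t-\theta')\}\,dt=\int_\theta^{\theta'}\{\psi(1-y)-\psi(-y)\}\,dy .$$

Assumption **M** therefore gives

$$c(\theta'-\theta)\le\Psi(\mathbf x,\theta)-\Psi(\mathbf x,\theta')\le C(\theta'-\theta). \tag{A2}$$

Since $\Psi(\mathbf x,0)>0>\Psi(\mathbf x,1)$, equation (1) has a unique root, which lies in $(0,1)$.

### Upper bounds

**Lemma A1.** *There are coefficients $\omega,\omega_0,\dots,\omega_{k-2}$, not depending on $t$ or $\nu$, such that*

$$\widehat U_{k-1}(t;\nu)=\mathbf 1\{Y_{k-1}>t\}\Big(\omega+\sum_{j=0}^{k-2}\omega_j\nu(Y_j)\Big).$$

*They vanish unless $0<Y_{k-1}\le1$, and $\omega_j$ vanishes unless $Y_{k-1}<Y_j\le1$. With $\bar\omega=\sum_j|\omega_j|$,*

$$|\omega|\le C,\quad\bar\omega\le C/\eta_0,\quad\mathbb E_*\bar\omega^2\le C/\epsilon,\quad\mathbb E_*[\bar\omega\mid Y_{k-1}]\le C,\quad\mathbb E_*[|\omega_j|\mid Y_j]\le C .$$

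*Proof.* Expanding (6) gives the representation, with $|\omega|\le C$ and $|\omega_j|\le C\eta_j^{-1}\mathbf 1_{E_j}$, where

$$E_j=\{0<Y_{k-1}<\dots<Y_j\le1,\ \ Y_i-Y_{i+1}\le\eta_i\text{ for }j\le i\le k-2\}.$$

Under $\mathbb E_*$, the $Y_i$ are independent with a bounded density on $[0,1]$. Given either $Y_j$ or $Y_{k-1}$, the probability of $E_j$ is thus at most $C\eta_j\cdots\eta_{k-2}=C\eta_j^2/\epsilon$. The bounds follow because $\eta_0\le\eta_j\le\epsilon$. □

***Proof of Proposition 3.1.*** Extend $U_j$ by zero to $t>1$. It is then Lipschitz on $[0,\infty)$. For $0<\eta\le\infty$, integration by parts gives

$$U_j(t)=\frac1\eta\int_t^{t+\eta}U_j(y)\,dy-\int_t^{t+\eta}\Big(1-\frac{y-t}\eta\Big)U_j'(y)\,dy. \tag{A3}$$

Let $b_j(t)=\mathbb E_*\widehat U_j(t;\mu)-U_j(t)$. By (3), $\mathbb E_*\widehat U_0(t;\mu)$ is the average of $u$ over $[t,t+\eta_0]$, so $|b_0|\le C\eta_0$.

For $j\ge1$, condition on $(Y_j,\delta_j)$ in (6). Then $N_j$ has mean $H(Y_j)^j$, and $\widehat U_{j-1}(Y_j;\mu)$ has mean $(U_{j-1}+b_{j-1})(Y_j)$. By (3), (4) and (A3),

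$$b_j(t)=-\int_t^{\min(t+\eta_j,1)}\Big(1-\frac{y-t}{\eta_j}\Big)(jH'+p_2)(y)\,b_{j-1}(y)\,dy .$$

Hence $|b_{k-1}|\le C\eta_0\cdots\eta_{k-2}=C\epsilon^\kappa$. The bound on the second moment follows from Lemma A1. □

Now fix a cube $Q$ and define

$$\mathbf A(t)=h^{-d}\,\mathbb E[\mathbf Z\mathbf Z^\top H(t)^{k-1}p_0(t)],\qquad\mathbf v(t)=h^{-d}\,\mathbb E[\mathbf Z\,U_{k-1}(t)].$$

By **D** and (A1), $\mathbf A$ is $C$-Lipschitz with eigenvalues in $[c,C]$, and $|\mathbf v(t)|\le C(1-t)$. Since $U_{k-1}=H^{k-1}p_0\mu$, replacing $\mu(t|\cdot)$ by its Taylor polynomial on $Q$ gives

$$|\mathbf Z(\mathbf x)^\top\mathbf A(t)^{-1}\mathbf v(t)-\mu(t|\mathbf x)|\le C\rho,\qquad\mathbf x\in Q. \tag{A4}$$

For $d=0$ the left side is zero.

By (7), $\eta_0^2=\rho\epsilon$. Also $\log n/(nh^d)\le C\rho^2\epsilon$ if $d\ge1$, and $1/n=\rho^2\epsilon$ if $d=0$. In both cases $\log n/(nh^d)\le\rho^2$.

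**Lemma A2.** *Let $\mathbf K(t)$ and $\mathbf w(t)$ be nonrandom measurable matrix and vector functions, bounded by $C$. With probability at least $1-Cn^{-4}$,*

$$\sup_t|\widehat{\mathbf A}^{-1}-\mathbf A^{-1}|\le C\sqrt\rho,\qquad\Big|\int_0^1\mathbf K(\widehat{\mathbf A}^{-1}-\mathbf A^{-1})\mathbf w\,dt\Big|\le C\rho .$$

*Proof.* On each bin, $\mathbb E\widehat{\mathbf A}$ is the average of $\mathbf A$, so $|\mathbb E\widehat{\mathbf A}-\mathbf A|\le C\rho$. Each entry of $\widehat{\mathbf A}(t)$ is a mean of $n'$ iid variables whose size and variance are at most $C/(h^d\Delta)$. Bernstein's inequality and a union bound over the bins give $\sup_t|\widehat{\mathbf A}-\mathbf A|\le C\sqrt\rho$. This proves the first bound and shows that

$$\widehat{\mathbf A}^{-1}-\mathbf A^{-1}=-\mathbf A^{-1}(\widehat{\mathbf A}-\mathbb E\widehat{\mathbf A})\mathbf A^{-1}+O(\rho).$$

After integration against $\mathbf K$ and $\mathbf w$, the first term is a mean of $n'$ centred iid vectors whose size and variance are at most $C/h^d$. Bernstein's inequality bounds it by $C\rho$. □

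**Lemma A3.** *If $d\ge1$, then $\sup_t|\widehat{\mathbf v}-\mathbf v|\le C\rho$ with probability at least $1-Cn^{-3}$. If $d=0$, this supremum is $O_{\mathbb P}(\rho)$ uniformly over the models.*

*Proof.* Let $\widetilde{\mathbf v}$ be the right side of (8) with $\mathbf v$ in place of $\widehat{\mathbf v}$, and let $\bar{\mathbf v}$ be its expectation given the groups in $\mathcal S_1$. We work on the event where the first bound of Lemma A2 holds.

*Bias.* Proposition 3.1, Lemma A1 and (A4) give

$$\bar{\mathbf v}(t)-\mathbf v(t)=\int_0^1\mathbf K_t(y)(\widehat{\mathbf A}^{-1}-\mathbf A^{-1})(y)\,\mathbf v(y)\,dy+O(\rho),$$

where

$$\mathbf K_t(y)\,dy=h^{-d}\,\mathbb E\Big[\mathbf Z\mathbf Z^\top\mathbf 1\{Y_{k-1}>t\}\sum_j\omega_j\mathbf 1\{Y_j\in dy\}\Big].$$

The two conditional bounds in Lemma A1 imply $|\mathbf K_t|\le C$ and $\int|\mathbf K_t-\mathbf K_{t'}|\le C|t-t'|$. Applying Lemma A2 for $t$ in a grid of mesh $\Delta$ gives $\sup_t|\bar{\mathbf v}-\mathbf v|\le C\rho$ with probability at least $1-Cn^{-3}$.

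*Fluctuation.* Given $\mathcal S_1$, each coordinate of $\widetilde{\mathbf v}(t)$ is a mean of iid terms $h^{-d}\mathbf 1\{Y_{k-1}>t\}\xi$, with

$$|\xi|\le C(1+\bar\omega)\mathbf 1\{\mathbf X\in Q,\ 0<Y_{k-1}\le1\}.$$

Let $d\ge1$, and treat the positive and negative parts of $\xi$ separately. Each gives a monotone function of $t$ with a $C$-Lipschitz mean, so it suffices to consider the same grid. With probability at least $1-Cn^{-3}$, Bernstein's inequality gives

$$\sup_t|\widetilde{\mathbf v}-\bar{\mathbf v}|\le C\left(\sqrt{\frac{\log n}{nh^d\epsilon}}+\frac{\log n}{nh^d\eta_0}+\Delta\right)\le C\rho .$$

If $d=0$, symmetrize, order the groups by $Y_{i,k-1}$ and apply Doob's inequality to the partial sums. The expected supremum is then at most $C(n\epsilon)^{-1/2}=C\rho$.

*Stability.* By Lemma A1, $\mathbf e=\widehat{\mathbf v}-\mathbf v$ satisfies

$$|\mathbf e(t)|\le\sup|\widetilde{\mathbf v}-\mathbf v|+\sum_{i\in\mathcal S_2:\,Y_{i,k-1}>t}a_i\sup_{y>Y_{i,k-1}}|\mathbf e(y)|,\qquad a_i=\frac{C\bar\omega_i\mathbf 1\{\mathbf X_i\in Q\}}{n'h^d}.$$

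Induction over the groups, in decreasing order of $Y_{i,k-1}$, gives

$$\sup|\mathbf e|\le\exp\Big(\sum_ia_i\Big)\sup|\widetilde{\mathbf v}-\mathbf v| .$$

The sum $\sum_i a_i$ has mean at most $C$ and variance at most $C/(nh^d\epsilon)$. It is bounded by a constant with the required probability, by Bernstein's inequality if $d\ge1$ and by Chebyshev's if $d=0$. □

***Proof of Theorem 3.1 and of the upper bound in Theorem 3.3.*** Let $d\ge1$. For $\mathbf x\in Q$, put

$$D(t)=\mathbf Z(\mathbf x)^\top(\widehat{\mathbf A}^{-1}-\mathbf A^{-1})(t)\,\frac{\mathbf v(t)}{1-t}.$$

Apply Lemma A2 with $\mathbf w(y)=\mathbf v(y)/(1-y)$ and $\mathbf K=\mathbf 1_{[0,t]}\mathrm{Id}$, for $t$ in a grid of mesh $\Delta$. Together with Lemma A3 and (A4), it shows that with probability at least $1-Cn^{-3}$, uniformly in $t$ and $\mathbf x\in Q$,

$$\widehat\mu-\mu=(1-t)D+O(\rho),\qquad|D|\le C\sqrt\rho,\qquad\Big|\int_0^tD\Big|\le C\rho .$$

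If $1-t\ge C_0\rho$ with $C_0$ large, then $\widehat\mu\ge\mu/2\ge1/n$ and

$$\frac1{\widehat\mu}-\frac1\mu=-\frac{1-t}{\mu^2}\,D+O\left(\frac\rho{(1-t)^2}\right).$$

By **P**, the function $(1-t)/\mu^2$ is at most $C/(1-t)$, and its derivative is at most $C/(1-t)^2$ in absolute value. Integration by parts gives

$$\Big|\int_0^t\Big(\frac1{\widehat\mu}-\frac1\mu\Big)\Big|\le \frac{C\rho}{1-t}.$$

Since $S(t|\mathbf x)\le B(1-t)$, we get $|\widehat F-F|\le C\rho$ for $t\le1-C_0\rho$. Monotonicity extends this to $[0,1]$.

The function $\psi$ has finite variation on $[-1,1]$, so $\int\psi(t-\theta)\widehat F(dt|\mathbf x)$ is within $C\rho$ of $\Psi(\mathbf x,\theta)$ for all $\theta\in[0,1]$. By (A2), $|\widehat m-m|\le C\rho$ on $Q$. A union bound over the at most $n$ cubes and the Borel–Cantelli lemma prove Theorem 3.1. For $d=0$, the same argument applies with the second statement of Lemma A3. □

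### Lower bounds

**A submodel.** Let $\phi(t)=\max(1/2-t,0)$. For small $z\ge0$, let $F_z$ be the df on $[0,1]$ with hazard rate $(1+z\phi(t))/(1-t)$. Write $S_z$ for its survival function and $m_z$ for its M-functional. The df $F_0$ is uniform.

At $z=0$ we have $\partial_zS_z<0$ on $(0,1)$, and $\psi(\cdot-m_0)$ is not constant on $(0,1)$. Integration by parts shows that $\int\psi(t-m_0)F_z(dt)$ has a negative derivative at $z=0$. By (A2),

$$|m_z-m_0|\ge cz\quad\text{for small }z. \tag{A5}$$

For Lipschitz functions on $\mathbb T=[0,1/2]$, put $\|g\|_L=\|g\|_\infty+\|g'\|_\infty$. Let $\ell_0(t)=1/2+t$ and $\pi_0(t)=1-(1-t)(2-t)/3$. For a small fixed $r_0>0$, define

$$\mathcal N=\{(\ell,\pi):\ \ell(1/2)=1,\ \|\ell-\ell_0\|_L\le r_0,\ \|\pi-\pi_0\|_L\le r_0\}.$$

Given $z$ and $(\ell,\pi)\in\mathcal N$, take $T\sim F_z$ and choose the censoring distributions as follows.

- On $\mathbb T$, $F^L=\ell$ and $S^R=(1-\pi)/S_z$.
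- The remaining mass of $L$ is uniform on $[-1/2,0]$.
- The mass of $R$ below $0$ is uniform on $[-1,-1/2]$, and its mass above $1/2$ is uniform on $[1/2,2]$.

For $z=0$ and $(\ell_0,\pi_0)$, the densities of $L$ and $R$ on $\mathbb T$ are $1$ and $1/3$, while $F^L(0)=1/2$ and $F^R(0)=S^R(1)=1/3$. Thus **C** and **P** hold when $r_0$ and $z$ are small.

The conditional laws of $(Y,\delta)$ given $Y<0$ and given $Y>1/2$ do not depend on $(z,\ell,\pi)$. We may therefore collapse these two events to points, with masses $p_-$ and $p_+$. One observation then has density $(p_0,p_1,p_2,p_-,p_+)\in L^2(\mathbb T)^3\times\mathbb R^2$, and all five components are at least $c$.

We change coordinates by setting

$$H(t)=p_-+\int_0^t(p_0+p_1+p_2),\qquad q(t)=H(t)+(1-t)p_0(t)\ \ (t<\tfrac12),\qquad q(\tfrac12)=H(\tfrac12)+p_+ .$$

The map to $(q,H,p_2)$ is a bounded linear isomorphism onto the Hilbert space

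$$\mathcal H=L^2(\sigma)\times W^{1,2}(\mathbb T)\times L^2(\mathbb T),$$

where $\sigma$ is Lebesgue measure on $\mathbb T$ plus a unit mass at $1/2$. By (3), the law of one observation becomes

$$P_z(\ell,\pi)=\big(\ell+z\phi(1-\pi)\ell,\ \ \ell\pi,\ \ \ell'\pi\big). \tag{A6}$$

We view an element $\Phi$ of the Hilbert tensor product $\mathcal H^{\otimes k}$ as a $k$-linear form on $\mathcal H$. It corresponds to a square-integrable function of $k$ observations, whose mean under $P$ is $\Phi(P,\dots,P)$. The next lemma bounds the sensitivity of such a function in terms of its worst bias and its norm.

**Lemma A4.** *Let $\Phi\in\mathcal H^{\otimes k}$ be symmetric, and put $\beta=\sup_{\mathcal N}|\Phi(P_0,\dots,P_0)|$. Let $\epsilon\le1/16$ be a power of $1/2$. For every $(\ell,\pi)\in\mathcal N$ and every Lipschitz $g$ with $g(1/2)=0$, writing $P=P_0(\ell,\pi)$,*

$$\big|\Phi\big((g\ell,0,0),P,\dots,P\big)\big|\le C\|g\|_L\big(\beta\epsilon^{-\kappa}+\|\Phi\|\sqrt\epsilon\big).$$

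*Proof.* *Step 1: polarization.* For a real $\gamma$ and arbitrary Lipschitz functions $\ell,\pi$, let $\Theta(\ell,\gamma,\pi)$ be the value of $\Phi$ when all its arguments equal $(\gamma\ell,\ell\pi,\ell'\pi)$. This is a polynomial of degree at most $2k$. Near $(\ell_0,1,\pi_0)$,

$$(\gamma\ell,\ell\pi,\ell'\pi)=\gamma\,\ell(\tfrac12)\,P_0\big(\ell/\ell(\tfrac12),\ \pi/\gamma\big),$$

so $|\Theta|\le C\beta$ on a ball of fixed radius. By Lagrange interpolation along lines, $\Theta$ and its derivative are bounded by $C\beta$ on any fixed bounded set.

Now fix $(\ell,\pi)\in\mathcal N$ and put $H=\ell\pi$. Define

$$e_1(g)=(g\ell,0,0),\qquad e_2(G)=(0,G,G\ell'/\ell),\qquad e_3(w)=(0,0,w),$$

so that $P=e_1(1)+e_2(H)$. Square brackets after $\Phi$ will mean that the missing arguments equal $e_1(1)$.

Differentiate $\Theta$ at $(\ell,\gamma,G/\ell)$ in the direction $(g\ell,0,-gG/\ell)$. The argument of $\Phi$ is $\gamma e_1(1)+e_2(G)$, and its derivative is $\gamma e_1(g)+e_3(g'G)$. The result is linear in $g$ and homogeneous of degree $k$ in $(\gamma,G)$. Polarizing in $(\gamma,G)$ shows that, for $0\le r\le k-1$, the multilinear forms

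$$\mathcal D_r(g;G_1,\dots,G_r)=(k-r)\,\Phi[e_1(g),e_2(G_1),\dots,e_2(G_r)]+\sum_{i=1}^r\Phi\big[e_3(g'G_i),(e_2(G_j))_{j\ne i}\big]$$

satisfy

$$|\mathcal D_r(g;G_1,\dots,G_r)|\le C\beta\,\|g\|_L\prod_{i=1}^r\|G_i\|_L . \tag{A7}$$

After expanding $P$, it suffices to bound $\Phi[e_1(g),e_2(H),\dots,e_2(H)]$ with $r$ copies of $e_2(H)$. For $r=0$, (A7) does this. Fix $1\le r\le k-1$ and put

$$\Gamma(t;G_1,\dots,G_r)=\Phi[e_1(\mathbf 1_{[0,t)}),e_2(G_1),\dots,e_2(G_r)].$$

If $g(1/2)=0$, then $\Phi[e_1(g),e_2(G_1),\dots,e_2(G_r)]=-\int_{\mathbb T}g'\,\Gamma\,dt$. It is thus enough to prove

$$\int_{\mathbb T}|\Gamma(t;H,\dots,H)|\,dt\le C\big(\beta\epsilon^{-\kappa}+\|\Phi\|\sqrt\epsilon\big). \tag{A8}$$

The component of $\Phi$ whose first factor lies in the Lebesgue part of $L^2(\sigma)$ is a square-integrable function of $t$ with values in $\mathcal H^{\otimes(k-1)}$. Let $\varphi(t)$ be its norm. Then $\int\varphi\le\|\Phi\|$, and for bounded $a$ with $a(1/2)=0$,

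$$|\Phi[e_1(a),e_2(G_1),\dots,e_2(G_r)]|\le C\Big(\int|a|\varphi\,dt\Big)\prod_{i=1}^r\|G_i\|_{W^{1,2}} . \tag{A9}$$

*Step 2: making $r-1$ arguments vanish near $t$.* Put $\epsilon_j=\epsilon^{2^{j-1}}$ for $1\le j\le r$. Then

$$\epsilon_j=\epsilon\cdot\epsilon_1\cdots\epsilon_{j-1},\qquad\epsilon_1\cdots\epsilon_r\ge\epsilon^\kappa. \tag{A10}$$

Let $\mathcal I_j$ be the partition of $\mathbb T$ into intervals of length $\epsilon_j$. For $I\in\mathcal I_j$, let $\chi_I$ equal $1$ within distance $\epsilon_j$ of $I$, equal $0$ at distance $2\epsilon_j$ or more, and be linear in between. Set

$$\mathcal G_j=\{H\}\cup\{H\chi_I,\ H(1-\chi_I):I\in\mathcal I_j\}.$$

Every member of $\mathcal G_j$ has $W^{1,2}$ norm at most $C\epsilon_j^{-1/2}$.

For $0\le j\le r-1$, a *family of depth $j$* consists of a set $\mathcal J\subset\mathcal I_r$ and functions $G_i^J\in\mathcal G_i$, for $J\in\mathcal J$ and $1\le i\le j$, such that $G_i^J$ vanishes within distance $\epsilon_j$ of $J$. Let $\Sigma_j$ be the maximum, over such families, of

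$$\sum_{J\in\mathcal J}\int_J|\Gamma(t;G_1^J,\dots,G_j^J,H,\dots,H)|\,dt .$$

The left side of (A8) is $\Sigma_0$. We claim that

$$\Sigma_{j-1}\le3\Sigma_j+C\|\Phi\|\sqrt\epsilon,\qquad1\le j\le r-1. \tag{A11}$$

Take a family of depth $j-1$. For $J\in\mathcal J$, let $I\in\mathcal I_j$ contain $J$, and split the $j$-th function as $H=H(1-\chi_I)+H\chi_I$. The first parts give a family of depth $j$, and so contribute at most $\Sigma_j$.

For the second parts, translate $J$ by $4\epsilon_j$, to the right if $J\subset[0,1/4]$ and to the left otherwise. Call the result $J'\in\mathcal I_r$. The function $H\chi_I$ vanishes within distance $\epsilon_j$ of $J'$. So do the $G_i^J$ with $i<j$, because $\epsilon_{j-1}\ge5\epsilon_j$. The map $J\mapsto J'$ is injective on each half of $\mathbb T$, so the integrals over the intervals $J'$ sum to at most $2\Sigma_j$.

The error made by translating $t$ is bounded by (A9), with $a$ the indicator of an interval of length $4\epsilon_j$. After integration in $t$, it is at most

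$$C\epsilon_j\|\Phi\|(\epsilon_1\cdots\epsilon_j)^{-1/2}=C\|\Phi\|\sqrt\epsilon,$$

by (A10). This proves (A11).

*Step 3: random signs.* Let $g_J$, $J\in\mathcal J\subset\mathcal I_r$, be Lipschitz functions with $g_J(1/2)=0$ and $\sum_J|g_J'|\le3$ almost everywhere. For any choice of $G_i^J\in\mathcal G_i$, we claim that

$$\sum_{J}|\mathcal D_r(g_J;G_1^J,\dots,G_r^J)|\le C\beta\epsilon^{-\kappa}. \tag{A12}$$

Take independent uniform signs $\xi_i,\xi_{iI}$ and put

$$\widetilde G_i=H\Big(\xi_i+\sum_{I\in\mathcal I_i}\xi_{iI}\chi_I\Big).$$

Then $\|\widetilde G_i\|_L\le C/\epsilon_i$. Moreover $G_i^J=\mathbb E[\zeta_{iJ}\widetilde G_i]$, where $\zeta_{iJ}$ is one of $\xi_i$, $\xi_{iI}$ or $\xi_i-\xi_{iI}$. Let $\tau_J$ be the sign of $\mathcal D_r(g_J;G_1^J,\dots,G_r^J)$. By multilinearity and independence over $i$, the sum in (A12) equals

$$\mathbb E\,\mathcal D_r\Big(\sum_J\tau_J\zeta_{1J}\cdots\zeta_{rJ}\,g_J;\ \widetilde G_1,\dots,\widetilde G_r\Big).$$

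The first argument has $\|\cdot\|_L$ norm at most $C$. Now (A7) and (A10) give (A12).

*Step 4: the finest scale.* Take a family of depth $r-1$, and abbreviate $\mathbf G^J=(G_1^J,\dots,G_{r-1}^J)$. Define $g_J$ by

$$g_J(1/2)=0,\qquad g_J'=-\mathbf 1_J\operatorname{sign}\Gamma(\cdot\,;\mathbf G^J,H).$$

Let $J'$ be the translate of $J$ by $4\epsilon_r$, in the direction used in Step 2. Let $a_J$ vanish at $1/2$ and have as derivative $g_J'$ minus the translate of $g_J'$ to $J'$. Then $|a_J|\le\epsilon_r$, and $a_J$ vanishes outside the convex hull of $J\cup J'$.

The functions in $\mathbf G^J$ vanish on $J\cup J'$, and $a_J'H\chi_J=g_J'H$. The terms containing $e_3$ are therefore the same in $\mathcal D_r(g_J;\mathbf G^J,H)$ and in $\mathcal D_r(a_J;\mathbf G^J,H\chi_J)$. Subtracting gives

$$\begin{aligned}\int_J|\Gamma(t;\mathbf G^J,H)|\,dt={}&\frac{\mathcal D_r(g_J;\mathbf G^J,H)-\mathcal D_r(a_J;\mathbf G^J,H\chi_J)}{k-r}\\&+\Phi[e_1(a_J),e_2(G_1^J),\dots,e_2(G_{r-1}^J),e_2(H\chi_J)].\end{aligned}$$

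Sum over $J$. By (A12), the fractions contribute at most $C\beta\epsilon^{-\kappa}$. By (A9) and (A10), the last terms contribute at most

$$C\epsilon_r\|\Phi\|(\epsilon_1\cdots\epsilon_r)^{-1/2}=C\|\Phi\|\sqrt\epsilon .$$

This bounds $\Sigma_{r-1}$, and (A11) then gives (A8). □

**Lemma A5.** *Let $k\ge2$. There is $c_0>0$ with the following property. Let $\epsilon$ be as in Lemma A4 and $0<z_*\le c_0\epsilon^\kappa$. For each $z\in[0,z_*]$, there are finitely supported probability measures $\Pi_z^0,\Pi_z^1$ on $\mathcal N$ such that the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}\Big(\int P_z^{\otimes k}d\Pi_z^1,\ \int P_0^{\otimes k}d\Pi_z^0\Big)\le Cz_*^2\epsilon .$$

*These measures can be chosen piecewise constant in $z$.*

*Proof.* Let $\mathcal K_z$ be the convex hull of $\{P_z(\ell,\pi)^{\otimes k}:(\ell,\pi)\in\mathcal N\}$, and let $\varrho$ be the distance between $\mathcal K_0$ and $\mathcal K_z$ in $\mathcal H^{\otimes k}$. If $\varrho>0$, there is a symmetric $\Phi$ of norm one with

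$$\inf_{\mathcal K_z}\Phi-\sup_{\mathcal K_0}\Phi\ge\varrho .$$

The functional $(q,H,p_2)\mapsto q(1/2)$ equals $1$ at every $P_z(\ell,\pi)$. By subtracting from $\Phi$ a bounded multiple of its $k$-th tensor power, we may assume that $\sup_{\mathcal K_0}\Phi=0$ and $\|\Phi\|\le C$.

Apply (A6) and Lemma A4 with $g=\phi(1-\pi)$. At every point of $\mathcal N$,

$$\varrho+|\Phi(P_0,\dots,P_0)|\le\Phi(P_z,\dots,P_z)-\Phi(P_0,\dots,P_0)\le Cz\big(\beta\epsilon^{-\kappa}+\sqrt\epsilon\big)+Cz^2 .$$

Take the supremum over $\mathcal N$. For small $c_0$, we have $Cz\epsilon^{-\kappa}\le1$ and $z\le\sqrt\epsilon$. Thus $\varrho+\beta\le\beta+Cz\sqrt\epsilon$, and $\varrho\le Cz_*\sqrt\epsilon$.

Choose two finite mixtures at distance at most $2Cz_*\sqrt\epsilon$. Since $P_z$ is uniformly Lipschitz in $z$, it suffices to do so for $z$ in a finite grid of mesh at most $z_*\sqrt\epsilon$. In the original coordinates, the mixture densities are bounded below by a constant. Their divergence is therefore at most a constant times their squared $L^2$ distance. □

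***Proof of the lower bound in Theorem 3.3.*** Let $\epsilon$ be the largest power of $1/2$ with $\epsilon^\kappa\le\rho$, and put $z=z_*=c_1\epsilon^\kappa$ with $c_1\le c_0$. Compare the model given by $F_0$ and $\Pi_z^0$ with the model given by $F_z$ and $\Pi_z^1$. By Lemma A5, the divergence for $n$ groups is at most $Cnc_1^2\epsilon^{2\kappa+1}\le Cc_1^2$.

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Every test then errs with probability at least $1/4$ under one of the two models. By (A5), their M-functionals differ by at least $c\rho$. □

***Proof of Theorem 3.2.*** (i) Define $\epsilon$ and $z_*$ as in the preceding proof, now with $\rho$ and $h$ from (7). Let $\mathbf X$ be uniform, and let $Q_1,\dots,Q_M$ be the $M=h^{-d}$ cubes. Take a smooth function $K\ge0$ with maximum $1$ and support in $(0,1)^d$, and set

$$z(\mathbf x)=z_*K\big((\mathbf x-\mathbf x_{Q_j})/h\big),\qquad\mathbf x\in Q_j .$$

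In model $0$, a group with covariate $\mathbf x$ has lifetime df $F_0$ and draws $(\ell,\pi)$ from $\Pi^0_{z(\mathbf x)}$. Model $j$, for $1\le j\le M$, differs from it only on $Q_j$, where it uses $F_{z(\mathbf x)}$ and $\Pi^1_{z(\mathbf x)}$.

The density of $F_z$ is smooth in $z$, uniformly in $t$, and $\|z\mathbf 1_{Q_j}\|_s\le Cc_1$. All these models therefore belong to $\mathcal P$ when $c_1$ is small. By (A5), the regression functions of models $1,\dots,M$ are at mutual uniform distance at least $cz_*$.

Let $\mathbb P_j$ be the law of the sample in model $j$. Since $\log M\ge c\log n$, Lemma A5 gives, for small $c_1$,

$$\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le Cnh^dc_1^2\epsilon^{2\kappa+1}\le Cc_1^2\log n\le\tfrac14\log M .$$

By Fano's inequality (see Tsybakov (2009)), every rule for choosing among $\mathbb P_1,\dots,\mathbb P_M$ has average error probability at least

$$1-\frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)+\log2}{\log M}\ge\frac12 .$$

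This proves the first assertion, with $1/2$ in place of $1/4$.

For the subclass, partition $[0,1]^d$ into at least $n^3$ equal cells and attach an independent uniform variable to each cell. Use this variable to make the draw of $(\ell,\pi)$ at every $\mathbf x$ in the cell. Given the uniform variables, the censoring distributions are nonrandom measurable functions of $\mathbf x$. After averaging over them, the law of the sample agrees with $\mathbb P_j$ on the event that no two covariates share a cell. This event has probability at least $1-1/n$, and $1/2-1/n\ge1/4$.

(ii) Put $\ell=\ell_0+z\phi(1-\pi_0)\ell_0$ and $a=r_0\phi/4$. Define $\pi$ and $b$ on $\mathbb T$ by the linear equations

$$\ell\pi+ab=\ell_0\pi_0,\qquad\ell'\pi+a'b=\ell_0'\pi_0 .$$

Their determinant is $-r_0/4+O(z)$, so $(\pi,b)\to(\pi_0,0)$ in $\|\cdot\|_L$ as $z\to0$. For small $z>0$, both $(\ell+a,\pi+b)$ and $(\ell-a,\pi-b)$ belong to $\mathcal N$. By (A6),

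$$\tfrac12P_0(\ell+a,\pi+b)+\tfrac12P_0(\ell-a,\pi-b)=P_z(\ell_0,\pi_0).$$

With an independent uniform covariate, the two sides define models in $\mathcal P$ that have the same observed law when $k=1$. Their regression functions are $m_0$ and $m_z$, which differ by (A5). □
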